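# Expectile Shortfall of the Spatial ARCH Field: A Three-Term Tail Expansion and the Effect of the Weight Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how the spatial weight matrix determines the expectile shortfall of a spatial ARCH field. We treat the simultaneous model on $\mathbb Z^N$ with symmetric, translation-invariant weights of finite range. The innovations are independent, symmetric, and truncated at the largest value for which the field exists, with power-law behavior at that endpoint. We obtain three terms of the logarithm of the marginal tail, with explicit constants, and the limiting shape of the field around an exceedance. Under a density condition at the endpoint, we also prove a ratio limit theorem for the tail. It yields an expansion of the expectile shortfall as the level tends to one, and shows that this metric eventually falls below the value at risk. In the plane, replacing rook weights by queen weights multiplies it asymptotically by $\sqrt{2/3}$.

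**Keywords:** expectile; expected shortfall; spatial ARCH; landscape function; Lifshitz tail; Gumbel domain of attraction

**MSC:** 60G60; 60G70; 60F10; 91G70

## 1. Introduction

Alamari et al. [1] proposed measuring spatial risk by the mean loss beyond an expectile. To assess the role of spatial interaction, they tested their estimator on covariates simulated from a spatial ARCH model with queen, rook and bishop weights. This suggests a prior question: when the loss is such a field, what does the weight matrix do to the risk metric itself?

The answer depends on the marginal tail. For an ARCH time series with Gaussian innovations, the tail is of Pareto type [2]. In the spatial model of Otto et al. [3], neighboring sites feed back on each other simultaneously, and the innovations must be truncated for a solution to exist. This is the model implemented by the routine `sim.spARCH` [4] named in [1], and it is the one studied here. (The recursion displayed in [1] has a time lag, and we do not treat it.) We know of no published result on its tail. The comparisons between extreme expectiles [5] and quantiles in [6,7] require the domain of attraction to be known, so they do not apply directly.

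Our starting point is that the squared field is the landscape function [8] of a random Schrödinger operator. Its large values therefore belong to the theory of Lifshitz tails. For the density of states, the leading term was found by Donsker and Varadhan [9] for Poisson potentials, and by Biskup and König [10] for lattice potentials that include ours. Luck and Nieuwenhuizen [11] derived further logarithmic corrections for random chains by methods of theoretical physics. For the landscape function, David et al. [12] gave tail estimates with unmatched constants in the exponent. Sánchez-Mendoza [13] found the leading order of its maximum over a large box in dimension one, and a lower bound in higher dimensions.

Leading-order information does not determine the gap between a shortfall and its threshold, which depends on changes of order one in the logarithm of the tail. We go further in two steps, in every dimension. First, for a power law at the truncation point, we compute the second and third terms of this logarithm. Second, under a density condition, we combine the third term with a convexity argument to obtain a ratio limit theorem. The first step uses coarse graining, in the spirit of [14], and the rearrangement inequality of [15]. The second uses a change of variables in the potential, an idea that goes back to Wegner [16]. The final passage from the tail to expectiles is standard extreme value theory, as in [6].

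Section 2 defines the model and Section 3 states the results. Section 4 compares the three weight matrices, and Section 5 concludes. All proofs are in Appendix A.

## 2. Model and Risk Metrics

Let $N\ge1$ and $\alpha,\rho>0$. Let $w$ be a probability on $\mathbb Z^N\setminus\{0\}$ and put $Wf(i)=\sum_jw(j)f(i+j)$. Given i.i.d. innovations $(Z_i)$, the spatial ARCH field satisfies

$$R_i=\Sigma_iZ_i,\qquad \Sigma_i^2=\alpha+\rho\sum_jw(j)R_{i+j}^2,\qquad \Sigma_i>0. \tag{1}$$

Set $V_i=(\rho Z_i^2)^{-1}-1$ and $u(i)=\rho R_i^2/\alpha$. Then (1) becomes the landscape equation $(I-W+V)u=1$. We take its minimal nonnegative solution, which is the one obtained by iterating (1) from zero. If $X$ is the rate-one random walk with step law $w$, this solution is

$$u(i)=\int_0^\infty S_t^V(i)\,dt,\qquad S_t^V(i)=E_i\exp\Big(-\int_0^tV(X_s)\,ds\Big). \tag{2}$$

We write $E_i$ and $P_i$ for the walk, and $\mathbb E$ and $\mathbb P$ for the innovations. Under the hypotheses below, $u$ is finite almost surely by Lemma A1.

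The expectile $REXP_p$ is the solution $e$ of $p\,\mathbb E(R_0-e)_+=(1-p)\,\mathbb E(e-R_0)_+$, and $RVaR_p$ is the $p$-quantile of $R_0$. The expectile shortfall and the usual shortfall are

$$REA_p=\mathbb E[R_0\mid R_0>REXP_p],\qquad RES_p=\mathbb E[R_0\mid R_0>RVaR_p].$$

These also determine the regression version in [1] for a model $B_i=\mu(A_i)+s(A_i)R_i$ with $s>0$ and covariates independent of the field. In that case the expectile shortfall regression at $\mathfrak z$ equals $\mu(\mathfrak z)+s(\mathfrak z)REA_p$.

## 3. Main Asymptotic Results

Let $F$ be the distribution function of $V_0$. We use the following hypotheses.

**(P1)** The weights $w$ are symmetric and finitely supported, and their support generates a subgroup $\mathbb G$ of finite index $\iota$ in $\mathbb Z^N$.

**(P2)** $Z_0$ is symmetric, $0<\rho Z_0^2\le1$ almost surely, and $F(v)\sim c_*v^\kappa$ as $v\downarrow0$, for some $c_*,\kappa>0$.

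**(P3)** $F$ is continuously differentiable on some interval $(0,v_0)$, and $F'(v)\sim c_*\kappa v^{\kappa-1}$ as $v\downarrow 0$.

*Comments on the hypotheses.* The truncation in (P2) is the critical one. If $\operatorname{ess\,sup}\rho Z_0^2<1$, the field is bounded. If $\operatorname{ess\,sup}\rho Z_0^2>1$, then $\rho Z^2\ge1+\varepsilon$ on arbitrarily large boxes, and the iteration of (1) diverges. The rule of [3,4] truncates at $(\rho^2\|W^2\|_1)^{-1/4}$, which equals $\rho^{-1/2}$ for translation-invariant weights. Normal innovations truncated there satisfy (P2) and (P3) with $\kappa=1$.

Let $\omega$ be the volume of the unit ball of $\mathbb R^N$, and define

$$\mathbf M=\sum_jw(j)\,jj^\top,\qquad \|j\|^2=\frac{j^\top\mathbf M^{-1}j}{N},\qquad \nu=\frac{\omega N^{N/2}\sqrt{\det\mathbf M}}{\iota},$$

$$J_N=\int_0^1Nr^{N-1}\log\Big(2(1-r^2)\int_r^1s^{1-N}ds\Big)dr,\qquad \mathcal C=\log\frac{N\kappa}2-\frac{\log\big(c_*\Gamma(\kappa+1)\big)}{\kappa}+J_N .$$

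In particular, $J_1=3\log2-3$ and $J_2=-1-\gamma_E$, where $\gamma_E$ is Euler's constant. Put

$$H(x)=\mathbb P(u(0)>x)=2\,\mathbb P\big(R_0>\sqrt{\alpha x/\rho}\big).$$

**Theorem 1.** *Under (P1) and (P2), as $x\to\infty$,*

$$-\log H(x)=\kappa\nu\,x^{N/2}\big(\log x+\log\log x+\mathcal C+o(1)\big).$$

**Theorem 2.** *Under (P1)–(P3), let $a(x)=2x^{1-N/2}/(N\kappa\nu\log x)$. For every real $s$,*

$$\lim_{x\to\infty}\frac{H(x+s\,a(x))}{H(x)}=e^{-s}.$$

Thus the marginal law is in the Gumbel domain of attraction. The next result answers our question.

**Theorem 3.** *Under (P1)–(P3), let $p\uparrow1$ and $\Lambda=-\log(1-p)$. Then*

$$REA_p=\sqrt{\frac\alpha\rho}\left(\frac{N\Lambda/(2\kappa\nu)}{\log\frac{\Lambda}{\kappa\nu}+\big(\frac N2-1\big)\log\big(\frac2N\log\Lambda\big)+\frac N2\,\mathcal C+o(1)}\right)^{1/N}. \tag{3}$$

*Moreover,*

$$\mathbb P(R_0>REXP_p)\sim N\Lambda(1-p),\qquad \frac{REA_p}{REXP_p}-1\sim\frac1{N\Lambda}, \tag{4}$$

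$$\frac{RES_p}{REA_p}-1\sim\frac{RVaR_p}{REA_p}-1\sim\frac{\log\Lambda}{N\Lambda}. \tag{5}$$

The weights enter (3) only through $\nu$. The rates in (4) and (5) involve only the dimension of the lattice. The last theorem shows where $\nu$ comes from: an exceedance carries with it an ellipsoid of about $\nu x^{N/2}$ sites.

**Theorem 4.** *Under (P1) and (P2), let $p\uparrow1$ and $x=\rho\,REXP_p^2/\alpha$. For every fixed $r_0>0$, conditionally on $R_0>REXP_p$,*

$$x^{-N/2}\sum_{j\in\mathbb G,\ \|j\|^2\le r_0^2x}\left|\frac{R_j^2}{REXP_p^2}-\Big(1-\frac{\|j\|^2}{x}\Big)_+\right|\longrightarrow0\quad\text{in probability.}$$

## 4. Application to Rook, Bishop and Queen Weights

Take $N=2$ and standard normal innovations conditioned on $|Z|\le\zeta=\rho^{-1/2}$. Then $\kappa=1$ and $c_*=\zeta\varphi(\zeta)/(2\Phi(\zeta)-1)$, where $\varphi$ and $\Phi$ are the normal density and distribution function. Formula (3) becomes

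$$REA_p^2=\frac{\alpha\Lambda}{\rho\nu\,\big(\log\frac{\Lambda}{c_*\nu}-1-\gamma_E+o(1)\big)}.$$

| Weights | $\mathbf M$ | $\iota$ | $\nu$ | Limit of $REA_p/REA_p^{\rm rook}$ |
|---|---|---|---|---|
| Rook | $I/2$ | 1 | $\pi$ | 1 |
| Bishop | $I$ | 2 | $\pi$ | 1 |
| Queen | $3I/4$ | 1 | $3\pi/2$ | $\sqrt{2/3}$ |

The bishop field is a rotated rook field on each of two sublattices, so those two marginal laws coincide exactly. Queen weights lower the risk because more innovations must be extreme at once to produce the same loss.

The planar field is unbounded, but by Theorem 1 its tail is lighter than any Gaussian tail. The expectile shortfall is motivated in [1] by its sensitivity to extreme values. For this field, however, (5) gives $REA_p<RVaR_p<RES_p$ for all $p$ close enough to one.

## 5. Conclusions and Prospects

For the critically truncated spatial ARCH field, the weight matrix acts on the expansion of the expectile shortfall through a single volume constant. The results are asymptotic. Successive terms in (3) are separated only by powers of $\log\Lambda$, so we do not claim numerical accuracy at ordinary levels. Asymmetric weights and boundary effects on finite grids are not covered. Another open direction is the extremal index: many sites near an exceedance are almost as large by Theorem 4, but we do not know how many cross the threshold.

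## Appendix A

The variable $u(0)$ involves only the sites of $\mathbb G$. A linear identification of $\mathbb G$ with $\mathbb Z^N$ preserves $\nu$ and $\|\cdot\|$, so we assume $\mathbb G=\mathbb Z^N$. Throughout, $x$ is large, and $c,C$ are positive constants independent of $x$ that may change from line to line. Put

$$L=\log x,\quad n=\nu x^{N/2},\quad T=L^6,\quad m=\lceil L^6\rceil^N,\quad K=mL^3,$$

and $b=\log\kappa-1-\kappa^{-1}\log(c_*\Gamma(\kappa+1))$. Then $\mathcal C=b+1+\log(N/2)+J_N$.

**Blocks.** Map the site $j$ to $z_j=(Nx\mathbf M)^{-1/2}j$. Divide the lattice into cubes of $m$ sites, called blocks. We identify a block with the image under this map of the unit cubes centered at its sites. The blocks then tile $\mathbb R^N$, and each has volume $m\omega/n$ and diameter $O(L^6/\sqrt x)$. For a function $q$ on the lattice, $\bar q$ is the function on $\mathbb R^N$ equal on each block to the average of $q$ there.

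Let $B_r$ be the centered ball of radius $r$, and let $D$ be the union of the blocks meeting $B_{L^5}$. It contains $O(nL^{5N})$ sites and $O(n/L)$ blocks. If $\sigma$ is the exit time of $X$ from $D$, set

$$\hat u_j(V)=E_j\int_0^{\sigma\wedge xT}\exp\Big(-\int_0^tV(X_s)\,ds\Big)dt.$$

This function depends only on $V|_D$. It is nonincreasing in $V$, and log-convex by Hölder's inequality.

**Continuum quantities.** Let $\beta$ be Brownian motion with generator $\Delta/(2N)$ and transition density $\gamma_t$. Put

$$\mathcal S_t^q(z)=E_z\exp\Big(-\int_0^tq(\beta_s)\,ds\Big),\qquad U^q=\int_0^\infty\mathcal S_t^q\,dt.$$

The mean exit time of $\beta$ from $B_r$ is $\tau_r(z)=r^2-|z|^2$. Let $g_r$ be its Green function in $B_r$ with pole at $0$. Since $\omega g_1(z)=2\int_{|z|}^1s^{1-N}ds$, we have $J_N=\omega^{-1}\int_{B_1}\log(\omega g_1\tau_1)$.

**Standard facts.** The local limit theorem [17] (Chapter 2) and the exponential maximal inequality give, for $t\ge1$,

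$$\big|P_0(X_t=j)-\tfrac\omega n\gamma_{t/x}(z_j)\big|\le Ct^{-(N+2)/2},\qquad P_0\big(\sup_{s\le t}|X_s|\ge y\big)\le Ce^{-c\min(y^2/t,\,y)}. \tag{A1}$$

We also use the Brascamp–Lieb–Luttinger inequality [15]. It concerns the integral over $(\mathbb R^N)^k$ of a product of nonnegative functions, each evaluated at a linear combination of the variables. This integral does not decrease when every function is replaced by its symmetric decreasing rearrangement.

Finally, the $m$-fold convolution of the measure $d(c_*v^\kappa)$ has distribution function $(c_*\Gamma(\kappa+1))^mv^{m\kappa}/\Gamma(m\kappa+1)$. Convolution preserves inequalities between distribution functions, and $K/x\to0$. So (P2) and Stirling's formula give, for each block $Q$ and uniformly in $0<s\le L^3$,

$$\mathbb P\Big(\frac xm\sum_{j\in Q}V_j\le s\Big)=\exp\big(-\kappa m(L+b-\log s+o(1))\big). \tag{A2}$$

**Proof of Theorem 1.** The lower bound on $H$ is Lemma A5. For the upper bound, Lemma A1 gives

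$$H(x)\le e^{-cnL^2}+\mathbb P\big(\hat u_0(V\wedge(K/x))\ge x-1\big).$$

Apply Lemma A4 with $\lambda=1$ and $t<0$, and then let $t\uparrow0$. Lemmas A2 and A3 supply the estimates needed for these two bounds. □

**Lemma A1.** *With probability at least $1-e^{-cnL^2}$, we have $0\le u(j)-\hat u_j(V)\le e^{-cL^2}$ for all $j$ with $|z_j|\le L$.*

**Proof of Lemma A1.** Choose $v>0$ with $F(v)<1$, and let $t$ be a large integer. By Hoeffding's inequality, with probability at least $1-e^{-ct^{N/2}}$ there are at least $ct^{N/2}$ sites with $|j|\le\sqrt t$ and $V_j>v$. By (A1), the time that $X$ spends at these sites before $t$ then has mean at least $ct$. This time is at most $t$, so it exceeds $ct/2$ with probability at least $c/2$. Hence $S_t^V(0)\le1-c_1$ for a constant $c_1>0$.

Put $t_0=\lceil xL^4\rceil$. By a union bound, outside an event of probability $e^{-cnL^2}$ we have $S_t^V(j)\le1-c_1$ for all integers $t\ge t_0$ and all $|j|\le t^3$. The Markov property and (A1) then give

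$$S_s^V(0)\le(1-c_1)^{\lfloor s/t\rfloor}+Ce^{-ct}\qquad(t\ge t_0,\ s\le t^2).$$

Taking $t=\max(t_0,\lceil\sqrt s\rceil)$ yields $S_s^V(0)\le Ce^{-c\min(s/t_0,\sqrt s)}$. Therefore $\int_{xT}^\infty S_s^V(0)\,ds\le e^{-cL^2}$. By stationarity and another union bound, this holds at all sites with $|z_j|\le L$. For these sites, (A1) also gives $P_j(\sigma\le xT)\le Ce^{-cL^4}$, which completes the proof. □

**Lemma A2.** *For every $q:\mathbb Z^N\to[0,K]$, every site $j$ and every $t\le T$,*

$$\big|S_{xt}^{q/x}(j)-\mathcal S_t^{\bar q}(z_j)\big|\le x^{-1/9}.$$

*In particular, if $q=(xV)\wedge K$ on $D$ and $q=K$ elsewhere, then*

$$\hat u_j(V)\le\hat u_j(V\wedge(K/x))\le x\big(U^{\bar q}(z_j)+L^{-2}\big). \tag{A3}$$

**Proof of Lemma A2.** Let $x^{-1/8}\le s\le T$, and let the site $j$ and the point $z$ lie in the same block. We claim that

$$\sum_Q\sum_{j'\in Q}\frac n{m\omega}\int_Q\Big|P_j(X_{xs}=j')-\frac\omega n\gamma_s(z'-z)\Big|dz'\le x^{-1/8}. \tag{A4}$$

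Blocks farther than $L\sqrt s$ from $z$ contribute at most $e^{-cL^2}$. The others contain $O(L^N(xs)^{N/2})$ sites. By (A1) and $|\nabla\gamma_s|\le Cs^{-(N+1)/2}$, they contribute at most $CL^N\big((xs)^{-1}+L^6(xs)^{-1/2}\big)$. This proves (A4).

Let $f$ on $\mathbb Z^N$ and $\tilde f$ on $\mathbb R^N$ take values in $[0,1]$, and suppose $|f(j')-\tilde f(z')|\le\eta$ whenever $j'$ and $z'$ share a block. The average of $1-q/K$ over a block is $1-\bar q/K$, so (A4) implies

$$\Big|E_j\big[((1-q/K)f)(X_{xs})\big]-E_z\big[((1-\bar q/K)\tilde f)(\beta_s)\big]\Big|\le\eta+x^{-1/8}. \tag{A5}$$

Now let $(t_k)$ be an independent Poisson process of rate $K$. The two survival probabilities in the lemma are the expectations of

$$\prod_{t_k\le t}\big(1-q(X_{xt_k})/K\big)\quad\text{and}\quad\prod_{t_k\le t}\big(1-\bar q(\beta_{t_k})/K\big).$$

Outside an event of probability $(K+K^2T)x^{-1/8}$, all gaps between $0$ and the successive points $t_k\le t$ are at least $x^{-1/8}$. Condition on these points and apply (A5) backwards, once for each point. The total error is at most $(K+K^2T+KT)x^{-1/8}\le x^{-1/9}$. Integration over $t\le T$ gives (A3). □

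**Lemma A3.** *Fix $t\in\mathbb R$. Let $q>0$ be constant on blocks and equal to $K$ outside $D$. Put $\Omega=\{q<L^3\}$ and define $r$ by $|\Omega|=\omega r^N$. There is a function $U_*$ such that, for every $r'>0$,*

$$U^q(0)\le U_*(0),\qquad\int_{B_{r'}}U^q\le\int_{B_{r'}}U_*,\qquad U_*\le(\tau_r)_++C(1+r)L^{-3/2}. \tag{A6}$$

*If $U^q(0)\ge1+2t/(NL)-L^{-2}$, then, uniformly in $q$, we have $r\ge1-o(1)$ and*

$$\frac1\omega\int_\Omega(L+b-\log q)\ge L+\log L+\mathcal C+t-o(1). \tag{A7}$$

**Proof of Lemma A3.** Let $f=(L^3-q)_+$ and let $f^*$ be its symmetric decreasing rearrangement. Put $q_*=L^3-f^*$ and $U_*=U^{q_*}$. Use $q\ge L^3-f$, expand $\exp\int_0^sf(\beta_v)\,dv$ in a power series, and apply [15] to each term. This proves the first two inequalities in (A6). Note that $q_*=L^3$ outside $B_r$, and that $q_*$ on $B_r$ is equimeasurable with $q$ on $\Omega$.

Let $k=\sqrt{2NL^3}$, and define

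$$\Psi(z)=\begin{cases}L^{-3}+2r/k+\tau_r(z),&|z|\le r,\\ L^{-3}+(2r/k)\,e^{-k(|z|-r)},&|z|>r.\end{cases}$$

This function is $C^1$ and piecewise $C^2$, and $-\Delta\Psi/(2N)+q_*\Psi\ge1$. Itô's formula gives $U_*\le\Psi$, which is the last inequality in (A6). The bound $r\ge1-o(1)$ follows.

The left side of (A7) is at least $r^N(L+b-3\log L)$. We may therefore assume $r^N\le1+5L^{-1}\log L$, since otherwise (A7) already holds. In $B_r$, write

$$U_*=y+\tau_r-\mathcal D.$$

Here $y=O(L^{-3/2})$ is the nonnegative value of $U_*$ on the boundary, and $\mathcal D$ is the Green potential of $q_*U_*$ in $B_r$. Since $\mathcal D$ is radial and superharmonic,

$$0\le\mathcal D\le\mathcal D(0)=\int_{B_r}g_rq_*U_*=:\delta.$$

The assumption on $U^q(0)$ gives $r^2\ge1+\delta+2t/(NL)-O(L^{-3/2})$. Thus $\delta$ and $r-1$ are both $O(L^{-1}\log L)$, and Taylor's formula gives

$$r^N(L+b)\ge L+b+\tfrac{NL}2\delta+t-o(1). \tag{A8}$$

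Let $A=\{\tau_r\ge L^{-1/2}\}$. On $A$ we have $U_*\ge\tau_r-\delta\ge(1-o(1))\tau_r$. The inequality $\log v\le v-1$, applied to $v=\frac{NL}2\omega g_rq_*U_*$, reads

$$-\log q_*\ge1+\log\tfrac{NL}2+\log(\omega g_rU_*)-\tfrac{NL}2\,\omega g_rq_*U_*.$$

Integrate this over $A$, whose volume is $\omega+O(L^{-1/2})$. On $B_r\setminus A$, whose volume is $O(L^{-1/2})$, use $-\log q_*\ge-3\log L$. We obtain

$$-\frac1\omega\int_{B_r}\log q_*\ge1+\log\tfrac{NL}2+J_N-\tfrac{NL}2\delta-o(1).$$

When (A8) is added, $\delta$ cancels and (A7) follows. □

**Lemma A4.** *For fixed $\lambda,\varepsilon>0$ and $t\in\mathbb R$,*

$$\mathbb P\Big(\hat u_0\big((\lambda V)\wedge\tfrac Kx\big)\ge x\big(1+\tfrac{2t}{NL}\big)\Big)\le e^{-\kappa n(L+\log L+\mathcal C+t+\log\lambda-o(1))}, \tag{A9}$$

$$\mathbb P\big(\#\{j\in D:V_j\le\lambda K/x\}>(1+\varepsilon)n\big)\le e^{-(1+\varepsilon/2)\kappa nL}. \tag{A10}$$

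**Proof of Lemma A4.** Replacing $V$ by $\lambda V$ changes $c_*$ into $c_*\lambda^{-\kappa}$, and hence $\mathcal C$ into $\mathcal C+\log\lambda$. So we take $\lambda=1$ in (A9). Let $q$ be as in (A3), fix $\eta>0$, and for each block $Q\subset D$ put

$$Y_Q=\kappa m\,(L+b-\eta-\log\bar q_Q)\,\mathbb 1_{\{\bar q_Q<L^3\}}\ \ge0.$$

If $\bar q_Q<L^3$, then $\sum_Qq<K$, so no value in $Q$ has been truncated. Thus (A2) gives $\mathbb P(Y_Q\ge y)\le e^{-y}$ for all $y>0$. It follows that $\mathbb Ee^{(1-L^{-2})Y_Q}\le L^2$.

On the event in (A9), inequality (A3) and Lemma A3 give

$$\sum_QY_Q\ge\kappa n\,(L+\log L+\mathcal C+t-2\eta-o(1)).$$

The $Y_Q$ are independent, and there are $O(n/L)$ of them. Markov's inequality, followed by $\eta\downarrow0$, proves (A9).

For (A10), a union bound over sets of $k=\lceil(1+\varepsilon)n\rceil$ sites gives the estimate $\big(e\,\#D\,F(\lambda K/x)/k\big)^k$. The base of this power is $x^{-\kappa}L^{O(1)}$. □

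**Lemma A5.** *We have $H(x)\ge\exp\big(-\kappa n(L+\log L+\mathcal C+o(1))\big)$.*

**Proof of Lemma A5.** Fix $\eta>0$. Choose a continuous function $\phi$ on $\mathbb R^N$, lying between two positive constants, such that

$$\int_{B_1}\phi\,g_1\tau_1<1,\qquad-\frac1\omega\int_{B_1}\log\phi\le J_N+\eta.$$

To obtain it, truncate $1/(\omega g_1\tau_1)$ above and below, extend it by a constant, and multiply by a number slightly less than one.

Put $\delta=2/(NL)$, $r=\sqrt{1+\delta}$ and $r'=r+L^{-2}$. Consider the event that $\frac xm\sum_QV_j\le\delta\phi(z_Q)$ for every block $Q$ meeting $B_{r'}$, where $z_Q$ is the center of $Q$. Since $(r')^NL=L+1+o(1)$, estimate (A2) shows that its probability is at least

$$\exp\big(-\kappa n(L+1+b-\log\delta+J_N+\eta+o(1))\big)=\exp\big(-\kappa n(L+\log L+\mathcal C+\eta+o(1))\big).$$

It remains to show that $u(0)>x$ on this event.

Let $q=xV$ on the blocks meeting $B_r$, and $q=K$ elsewhere. Then $q\le K$ everywhere, and $xV\le q$ in $B_{r'}$. A rescaled path that leaves $B_{r'}$ before time $xT$ must travel a distance $L^{-2}/2$ in the region where $q=K$. If this takes time at least $xL^{-7}$, the weight of the path in $S^{q/x}$ is at most $e^{-KL^{-7}}\le e^{-L^2}$. By (A1), a faster crossing has probability at most $CTL^7e^{-cL^3}$. Hence $S_{xt}^V(0)\ge S_{xt}^{q/x}(0)-e^{-cL^2}$ for $t\le T$.

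Now apply Lemma A2, stop $\beta$ when it leaves $B_r$, and use $e^{-v}\ge1-v$. The exit time has an exponential tail, so

$$\frac{u(0)}x\ge\int_0^T\mathcal S_t^{\bar q}(0)\,dt-o(L^{-1})\ge r^2-\int_{B_r}g_r\bar q\,\tau_r-o(L^{-1})\ge1+\delta\Big(1-\int_{B_1}\phi g_1\tau_1-o(1)\Big).$$

The right side exceeds $1$ for large $x$. Let $\eta\downarrow0$. □

**Proof of Theorem 2.** Fix $s\ne0$ and $0<\varepsilon<1/4$, and put $h=s/n$. In this proof, $C$ does not depend on $s$ or $\varepsilon$.

*Step 1: a change of variables.* Let $v_1=2K/x$ and $p_1=F(v_1)$, and define $v_2$ by $F(v_2)=2p_1$. Thus $v_2=O(K/x)$. Let $\theta$ be the increasing bijection of $[0,2p_1]$ with slope $e^h$ on $[0,p_1]$ and slope $2-e^h$ on $[p_1,2p_1]$. Put $\Theta=F^{-1}\circ\theta\circ F$ on $[0,v_2]$, and $\Theta(v)=v$ for $v>v_2$.

The ratio $\theta(y)/y$ lies between $1$ and $e^h$, and $vF'(v)/F(v)\to\kappa$ by (P3). Therefore

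$$\Theta(v)=v\big(1+\chi(v)h/\kappa\big),$$

where $0\le\chi\le1+o(1)$ everywhere and $\chi=1+o(1)$ uniformly on $(0,v_1]$.

Apply $\Theta$ to the coordinates $V_j$ with $j\in D$. Let $k_1$ and $k_2$ count the sites of $D$ with $V_j\le v_1$ and with $v_1<V_j\le v_2$, respectively. For every measurable set $\mathcal G$ of potentials,

$$\mathbb P(V\in\Theta\mathcal G)=\mathbb E\big[\mathbb 1_{\mathcal G}(V)\,e^{hk_1}(2-e^h)^{k_2}\big]. \tag{A11}$$

*Step 2: typical exceedances.* Put $\psi(V)=\frac{NL}2\log(\hat u_0(V)/x)$, which is convex and nonincreasing. Let $\lambda_\pm=1\pm\varepsilon-\varepsilon^2$, and let $\mathcal G$ be the set on which

- (a) $u(0)>x$ and $\psi(V)\ge-x^{-N}$;
- (b) $\psi\big((\lambda_\pm V)\wedge(K/x)\big)\le-\log\lambda_\pm+\varepsilon^2$ for both signs;
- (c) $k_1+k_2\le(1+\varepsilon)n$.

Lemmas A1, A4 and A5 give $\mathbb P(V\in\mathcal G)\sim H(x)$. The third term of the expansion is needed here: it shows that (b) fails with probability at most $e^{-\kappa n(\varepsilon^2-o(1))}H(x)$.

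On $\mathcal G$, condition (a), inequality (A3) and Lemma A3 show that the blocks with $\bar q<L^3$ contain at least $(1-o(1))n$ sites. Each of these sites has $V_j<K/x$. Thus $k_1\ge(1-\varepsilon)n$ and $k_2\le2\varepsilon n$, and (A11) yields

$$\mathbb P(V\in\Theta\mathcal G)\ge(1-o(1))\,e^{s-4\varepsilon|s|}H(x). \tag{A12}$$

*Step 3: the effect on $u(0)$.* For $V\in\mathcal G$, the function $f(y)=\psi\big(V(1+y\chi(V))\big)$ is convex on $[-\varepsilon,\varepsilon]$. We have

$$V(1\pm\varepsilon\chi(V))\ge(\lambda_\pm V)\wedge(K/x).$$

For $V_j\le v_1$ this follows from $\chi=1+o(1)$. For $V_j>v_1$, the left side is at least $V_j/2>K/x$.

Condition (b) now gives $f(\pm\varepsilon)\le\mp\varepsilon+C\varepsilon^2$, while $f(0)\ge-x^{-N}$ by (a). Comparing $f'(0)$ with the two chord slopes, we find $|f'(0)+1|\le C\varepsilon$. Hence

$$\psi(\Theta V)=f(h/\kappa)\ge f(0)+f'(0)\,h/\kappa\ge-\frac{s+C\varepsilon|s|}{\kappa n}.$$

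Since $u(0)\ge\hat u_0$ and $a(x)=2x/(N\kappa nL)$, every potential in $\Theta\mathcal G$ has $u(0)>x-(s+C\varepsilon|s|)a(x)$.

Combine this with (A12) and let $\varepsilon\downarrow0$, adjusting $s$ accordingly. We obtain

$$\liminf_{x\to\infty}\frac{H(x-s\,a(x))}{H(x)}\ge e^s\qquad\text{for every real }s. \tag{A13}$$

For the opposite bound, put $x'=x+s\,a(x)$. Since $a(x')\sim a(x)$, we have $x\le x'-(s-\varepsilon)a(x')$ for large $x$. Applying (A13) at $x'$ gives $\limsup H(x')/H(x)\le e^{-s+\varepsilon}$, which completes the proof. □

**Proof of Theorem 3.** Let $G(y)=\mathbb P(R_0>y)=H(x)/2$, where $x=\rho y^2/\alpha$. Theorems 1 and 2 give

$$\frac{G(y+sA(y))}{G(y)}\to e^{-s},\qquad A(y):=\frac{y\,a(x)}{2x}\sim\frac y{N|\log G(y)|}. \tag{A14}$$

The convergence is locally uniform in $s$, by monotonicity. It is classical [18] (Section 1.2) that (A14) implies $G(y-)\sim G(y)$ and $\mathbb E[R_0-y\mid R_0>y]\sim A(y)$.

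Write $y_1=REXP_p$ and $y_2=RVaR_p$. Since $\mathbb ER_0=0$, the expectile equation is

$$(2p-1)\,\mathbb E(R_0-y_1)_+=(1-p)\,y_1.$$

Thus $y_1\to\infty$ and $G(y_1)\sim N(1-p)|\log G(y_1)|$. Taking logarithms gives $|\log G(y_1)|\sim\Lambda$, and both statements in (4) follow.

Next, $G(y_2)\sim1-p$, so $\log G(y_1)-\log G(y_2)\sim\log\Lambda$. Theorem 1 gives $y_2\sim y_1$, and hence $A(y)\sim y_1/(N\Lambda)$ uniformly on $[y_1,y_2]$. By (A14), each step of length $y_1/(N\Lambda)$ in this interval lowers $\log G$ by $1+o(1)$. Consequently,

$$y_2-y_1\sim\frac{y_1\log\Lambda}{N\Lambda}.$$

Both $REA_p-y_1$ and $RES_p-y_2$ are $O(y_1/\Lambda)$, which proves (5).

Finally, take $x=\rho y_1^2/\alpha$. Then $-\log H(x)=\Lambda+O(\log\Lambda)$ and $\log\Lambda=o(n)$, so Theorem 1 gives

$$\kappa\nu x^{N/2}(L+\log L+\mathcal C+o(1))=\Lambda.$$

Taking logarithms, we find $\frac N2L+\log L=\log\frac\Lambda{\kappa\nu}+o(1)$, and therefore $\log L=\log(\frac2N\log\Lambda)+o(1)$. Substituting these two relations in the last display proves (3) for $y_1$. The factor $REA_p/y_1=1+O(1/\Lambda)$ is absorbed by the error term. □

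**Proof of Theorem 4.** The field is unbounded and integrable by Theorem 1, so $x\to\infty$. The signs of the innovations are independent of $V$, so it suffices to condition on $u(0)>x$. We may assume $r_0\ge2$.

Let $q$ be as in (A3), and put $U=U^{\bar q}$ and $\tau=(\tau_1)_+$. By Lemmas A1 and A5, (A3) and (A10), the following hold with conditional probability tending to one:

$$r\le1+o(1),\qquad U(0)\ge1-o(1),\qquad u(j)/x\le U(z_j)+o(1)\ \text{ for }|z_j|\le r_0.$$

The rest of the argument is deterministic, along any sequence of potentials with these properties.

*Upper bound.* By (A6), $\int_{B_{r_0+1}}U\le\int\tau+o(1)$. The function $U+|z|^2$ is subharmonic, because $\Delta U/(2N)=\bar qU-1$. Its mean value inequality at $0$ gives $\int_{B_1}U\ge\int\tau-o(1)$. Hence the integral of $U$ over $B_{r_0+1}\setminus B_1$ tends to zero.

Fix $0<\varepsilon<1$. The mean value inequality on balls of radius $\varepsilon$ gives $U\le\varepsilon^2+o(1)$ for $1+\varepsilon\le|z|\le r_0$. The maximum principle then gives $U+|z|^2\le(1+\varepsilon)^2+\varepsilon^2+o(1)$ in $B_{1+\varepsilon}$. Since $\varepsilon$ is arbitrary, there is $\eta\to0$, which we may take larger than $x^{-1/3}$, such that

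$$u(j)/x\le\tau(z_j)+\eta\qquad\text{for }|z_j|\le r_0.$$

This settles the sites outside $B_1$.

*Lower bound.* Put $f(j)=1+2\eta-|z_j|^2-u(j)/x$. At the sites of $B_1$ and their neighbors, $0\le f\le2$. Moreover, $f(0)\le2\eta$ and $(W-I)f=-Vu/x\le0$. Stopping the walk when it leaves $B_1$ and using (A1), we get, for fixed $t\in(0,1)$,

$$\sum_{z_j\in B_1}P_0(X_{xt}=j)\,f(j)\le2\eta+Ce^{-c/t}.$$

View $f$ as a step function on $B_1$, and let $f_\infty\ge0$ be a weak-* limit point in $L^\infty$. On smooth test functions, $x(W-I)$ converges to $\Delta/(2N)$, so $f_\infty$ is superharmonic in the sense of distributions. By (A1), $\int_{B_1}\gamma_tf_\infty\le Ce^{-c/t}$.

A nonnegative superharmonic function that is not zero almost everywhere is bounded below by a positive constant near the origin. Letting $t\downarrow0$ therefore shows that $f_\infty=0$. Since $f\ge0$, it follows that $n^{-1}\sum_{z_j\in B_1}f(j)\to0$, which completes the proof. □
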